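\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LP}{\mathrm{LP}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Dem}{\mathsf D}
\newcommand{\Sup}{\mathsf S}

\title{Prior-Free Local Prices Are Worst-Case Optimal\\
in Stationary Two-Sided XOS Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary buys nonperishing items from sellers, stores at most \(C\)
units of each, and resells them to buyers. We ask how much it must know about
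the market to set good prices. We give a deterministic rule under which each
item is priced by a separate dealer who sees only a clock and its own stock.
For Poisson arrivals and fractionally subadditive (XOS) buyers, the rule earns,
in the long run, a \(C/(C+1)\) fraction of the gains from trade of a clairvoyant
planner with unlimited storage. No online policy can guarantee more, even one
that knows the market and dictates allocations. The prices depend on the
current stock through a schedule that is revised \(O(\log^2T)\) times by
time \(T\).

The proof bounds the lost gain by the part of the area between supply and
demand that lies inside a dealer's bid--ask spread. The dealer keeps weights on
price levels, quotes their quantiles, and adds weight to the levels that its
spread has covered. Given the horizon and upper bounds on values and seller
volume, the rule comes within \(\varepsilon\) of the same ratio up to an additive
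loss logarithmic in the volume. This also holds for an arbitrary population of
sellers and XOS buyers in random order. For Poisson buyers with arbitrary
monotone valuations over \(m\) items, a variant that knows \(m\) has long-run
ratio at least \(1-2\ln(m+1)/C\).
\end{abstract}

\section{Introduction}

A dealer who buys from passing sellers and resells to passing buyers must name
its prices before knowing who comes next. With little storage, a wrong price
soon stops trade, because the shelf fills up or runs out. Cohen~\cite{Coh26}
showed that well-chosen prices cope with this even when buyers have
combinatorial preferences. For Poisson arrivals and XOS buyers, one fixed price
per item earns half of the gains from trade available with foresight and
unlimited storage.

Those prices come from a linear program whose input is every arrival rate,
every seller cost, and oracle access to every valuation. Yet the classical
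case for prices is that nobody should have to collect this
information~\cite{Hay45}. Our question is whether separate dealers, each
watching only its own shelf, can match a planner who knows the whole market
and has the same storage. Measured by the worst-case long-run ratio over XOS
markets, they can, at every capacity.

\paragraph*{A motivating application.}
An exchange for used machine parts may carry thousands of part types and have
room for one or two of each. A repair shop that finds one part missing may
switch to a different design and buy several others. The exchange does not
learn these preferences, or the value that a sale creates. It does know how
long each bin was empty or full. We show that this record is enough.

\paragraph*{What a dealer cannot learn.}
A single dealer does not face a fixed demand curve. Its demand depends on
which other items are in stock and on prices that other dealers keep revising.
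At constant capacity, stockouts may occur a constant fraction of the time, so
they cannot be treated as an error term. The dealer also never observes the
objective, since utilities are private. Our rule therefore estimates neither
demand nor gain. It maintains an inequality that holds along every possible
path of its stock.

\paragraph*{The spread principle.}
At any moment a dealer has an \emph{ask} for buyers and a lower \emph{bid} for
sellers. The interval between them is the \emph{spread}. It extends to the top
of the price range when the shelf is empty, and to zero when the shelf is full.
Draw the item's supply and demand curves in an optimal flow, and slice the area
between them by price level. Buyers collect the slices above the ask as
utility. Sellers collect the slices below the bid as surplus. Only the slices
inside the spread can be lost.

A dealer with \(C\) slots attaches one price to each slot. These prices cut the
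price range into \(C+1\) intervals, and the stock level determines which one is
the spread. It would thus suffice to keep each price level inside the spread
for at most a \(1/(C+1)\) fraction of the time. This goal does not refer to the
market.

\paragraph*{The quantile rule.}
The dealer keeps a probability density on price levels and chooses its prices
so that the \(C+1\) intervals have equal mass. After each round, it raises the
weight of every interval according to the time for which that interval was the
spread. With one slot, the dealer posts the median and shifts weight upward if
the shelf was mostly empty and downward if it was mostly full. The total weight
grows by the same factor whatever the stock does, so no set of price levels of
appreciable length can be in the spread much more often than its share.

The rule joins the two principles of~\cite{Coh26}. As in contribution balance,
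every inventory state gets the same lower bound, here measured by the dealer's
weights. As in rate balance, the prices are at rest exactly when all stock
levels are equally frequent.

\subsection{Our contributions}

For these statements, let every item have capacity \(C\).

\begin{theorem}[Informal long-run result]
For Poisson arrivals and XOS buyers, the quantile rule earns at least
\(C/(C+1)\) of the unlimited-storage offline benchmark in the long run. Each
dealer uses only \(C\), a clock, and its own stock history, and posts
\(O(\log^2T)\) schedules by time \(T\).
\end{theorem}

The ratio is optimal among all online policies by the one-item example
of~\cite{Coh26}. With full knowledge of an XOS market, that paper obtains
\(1/2\) by posted prices and \(C/(C+1)\) by dictating allocations. Our theorem
shows that neither the knowledge nor the control improves the worst-case ratio.

\begin{theorem}[Informal finite-horizon result]
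Suppose the dealers know the horizon, a bound \(H\) on single-item values, and a
bound \(Q\) on the expected number of sellers of an item. For XOS buyers, using
\(K=\lceil\varepsilon^{-2}\ln Q\rceil\) schedules each, they earn in expectation
a \(C/(C+1)-O(\varepsilon)\) fraction of the benchmark, less \(O(H(C+K))\) per
item. This holds for Poisson arrivals and for any fixed population arriving at
independent uniform times.
\end{theorem}

The \(\varepsilon\) multiplies the gains from trade, so the bound remains useful
when margins are small compared with prices. The additive term does not depend
on the number of buyer types or the complexity of their valuations. For fixed
\(C\) and \(\varepsilon\), logarithmically many schedules are necessary
(Proposition~\ref{prop:revisions}). The Poisson bound also holds in equilibrium
when individual agents can wait or speculate (Corollary~\ref{cor:strategic}).

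\begin{theorem}[Informal result for complements]
For Poisson arrivals and buyers whose complementarities are confined to
disjoint packages of at most \(d\) items, a tilted quantile rule that also knows
\(d\) has long-run ratio at least \((d+1)^{-2/C}\). In particular,
\(O(\varepsilon^{-1}\log m)\) slots per item give ratio \(1-\varepsilon\) for
arbitrary monotone valuations on \(m\ge2\) items.
\end{theorem}

Our prices vary with the stock and are occasionally revised. We therefore do
not address the question in~\cite{Coh26} of what one static price per item can
achieve at large capacity. Revisions can also leave a dealer with a cash
deficit, which we bound along every path.

\subsection{Related work}

\paragraph*{Stationary markets and XOS prices.}
We take the model, the benchmark, and the accounting by buyer utility and
seller surplus from Cohen~\cite{Coh26}. Stationary prophet inequalities with
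free, perishable supply were introduced by Kessel et al.~\cite{KSSW22} and
extended to combinatorial buyers by Patel and Wajc~\cite{PW24}. Our bound on a
buyer's utility is the supporting-clause argument of Feldman, Gravin, and
Lucier~\cite{FGL15}. Chawla et al.~\cite{CDHW25} price each copy of an item
separately so that every supply level has the same lower bound, and
Huang~\cite{Hua26} studies the limits of such schedules under adversarial
order. These constructions use the prior. D\"utting et al.~\cite{DKLRS24}
replace it by sampled valuations in one-sided auctions.

\paragraph*{Prices driven by inventory.}
Cole and Fleischer~\cite{CF08} proposed ongoing markets in which each good's
price is adjusted locally with the help of its warehouse. They prove
convergence for divisible goods under substitutability and elasticity
conditions. Kanoria and Qian~\cite{KQ24} control closed networks without
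knowing arrival rates, with a loss that vanishes as the supply grows. Azar et
al.~\cite{ABLV25} use exponential inventory prices for adversarial bundle
trading. They obtain a logarithmic ratio for profit, with logarithmic capacity
and resource augmentation. Our guarantee is exact at every capacity, including
one slot, and does not require prices to converge.

\paragraph*{Learning to trade.}
Cesa-Bianchi et al.~\cite{CCCFL21} study regret in bilateral trade, where a
seller and a buyer arrive together. They also write the gain as an integral
over price levels. Work on two-sided queues~\cite{YY24,YVY25} and on market
making with inventory constraints~\cite{MRS26} learns prices for the
platform's own earnings. Koutsoupias and Lazos~\cite{KL18} study random-order
intermediation of one good with observed values.

\paragraph*{Search with reweighted densities.}
Querying the median of a reweighted density is Horstein's probabilistic
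bisection~\cite{Hor63}. Paes Leme, Podimata, and Schneider~\cite{PPS22} use it
for search with corrupted answers. Our weight calculation is the standard one
for multiplicative updates~\cite{AHK12}. Here there is no correct price to be
found. Our contribution is to identify time inside the spread as a quantity
that each dealer can control alone and that bounds the loss of the whole market.

\subsection{Organization}

Section~\ref{sec:one} defines the rule for one dealer and proves its pathwise
properties. Section~\ref{sec:xos} derives the guarantees for XOS markets, and
Section~\ref{sec:complements} treats complements. Section~\ref{sec:comparison}
examines how often prices must change and lists open directions.

\section{Quantile prices for one item}
\label{sec:one}

This section makes no assumption about the traders. The stock \(N(t)\) follows
an arbitrary path in \(\{0,\ldots,C\}\), with finitely many trades in every
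bounded interval.

\subsection{Schedules, spreads, and the rule}

Fix a price ceiling \(H>0\). A \emph{schedule} is a vector
\(H\ge p_1\ge\cdots\ge p_C\ge0\). Slot \(n\) is both filled and emptied at price
\(p_n\). Thus a dealer holding \(n\) units asks \(p_n\) and bids \(p_{n+1}\). We
put \(p_0=H\) and \(p_{C+1}=0\), although an empty dealer cannot sell and a full
dealer cannot buy. The spread at stock \(n\) is
\[
I_n:=[p_{n+1},p_n),
\]
and \(I_0,\ldots,I_C\) partition \([0,H)\). The \emph{charge} on price level
\(\theta\) at time \(t\) is \(c(\theta,t):=\one\{\theta\in I_{N(t)}\}\), computed
from the schedule in force. Let \(s:=1/(C+1)\).

A \emph{block} consists of \(K\) rounds of equal length and has a step size
\(\eta\in(0,1]\). It begins with the uniform density \(f_1=1/H\) on \([0,H)\).
Round \(\ell\) proceeds as follows.
\begin{enumerate}
\item Post the schedule for which each \(I_n\) has \(f_\ell\)-mass \(s\).
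\item At the end of the round, let \(c_\ell(\theta)\) be the average of
\(c(\theta,t)\) over the round. On \(I_n\), this is the fraction of the round
spent at stock \(n\).
\item Set
\begin{equation}
f_{\ell+1}(\theta):=f_\ell(\theta)\,\frac{1+\eta c_\ell(\theta)}{1+\eta s}.
\label{eq:update}
\end{equation}
\end{enumerate}
At every time \(t\) in round \(\ell\), whatever the stock,
\begin{equation}
0\le c(\theta,t)\le1
\qquad\text{and}\qquad
\int_0^H f_\ell(\theta)c(\theta,t)\,d\theta=s.
\label{eq:mean}
\end{equation}
Hence \(f_{\ell+1}\) is again a positive probability density, and its quantiles
are unique. It is constant on at most \(C\ell+1\) intervals, so a revision takes
\(O(CK)\) arithmetic operations.

We use two versions of the rule.
\begin{itemize}
\item The \emph{tuned rule} is given \(T\), \(H\), \(Q\ge e\), and
\(\varepsilon\in(0,1/6]\). It runs one block of length \(T\) with
\(\eta=\varepsilon\) and \(K=\lceil\varepsilon^{-2}\ln Q\rceil\).
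\item The \emph{parameter-free rule} runs blocks \(i=1,2,\ldots\) in succession,
carrying its stock over. Block \(i\) has length \(2^i\), \(H=K=i\), and
\(\eta=i^{-1/2}\).
\end{itemize}
Block \(i\) starts at time \(2^i-2\), so the parameter-free rule posts
\(O(\log^2T)\) schedules by time \(T\). Its parameters are chosen for brevity,
and its guarantee is only asymptotic. The tuned rule gives the quantitative
bounds.

\subsection{Pathwise bounds}

Let \(g:[0,\infty)\to[0,x]\) be integrable, and write
\(\|g\|:=\int_0^\infty g\). Later, \(g(\theta)\) will be the rate of trade that
is at stake at level \(\theta\). The dealer does not know \(g\). Define its
\emph{exposure}
\[
\Phi(g,T):=\int_0^T\!\!\int_0^H g(\theta)c(\theta,t)\,d\theta\,dt,
\]
where \(H\) is the ceiling in force at time \(t\).

\begin{lemma}[Weight bound]
\label{lem:weights}
In any block, for every \(L\le K\) and every \(Q\ge1\),
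\[
\sum_{\ell=1}^L\int_0^H g\,c_\ell
\le\Bigl(1+\frac\eta2\Bigr)
\left[Ls\|g\|+\frac1\eta\Bigl(\|g\|\ln Q+\frac{xH}{eQ}\Bigr)\right].
\]
\end{lemma}

\begin{proof}
Concavity gives \(c\ln(1+\eta)\le\ln(1+\eta c)\) for \(c\in[0,1]\).
By~\eqref{eq:update}, every \(\theta\in[0,H)\) therefore satisfies
\begin{align*}
\ln(1+\eta)\sum_{\ell=1}^Lc_\ell(\theta)
&\le L\ln(1+\eta s)+\ln\bigl(Hf_{L+1}(\theta)\bigr)\\
&\le L\eta s+\ln Q+\frac{Hf_{L+1}(\theta)}{eQ}.
\end{align*}
The last step applies \(\ln u\le u/e\) to \(u=Hf_{L+1}(\theta)/Q\). Multiply by
\(g(\theta)\) and integrate, using \(\int gf_{L+1}\le x\). The claim follows from
\(\ln(1+\eta)\ge\eta/(1+\eta/2)\).
\end{proof}

\begin{lemma}[Exposure]
\label{lem:exposure}
The following bounds hold along every stock path.
\begin{enumerate}
\item[(a)] Under the tuned rule, if \(xT\le Q\), then
\(\Phi(g,T)\le(s+2\varepsilon)T\|g\|+H\).
\item[(b)] Under the parameter-free rule, \(\Phi(g,T)\le sT\|g\|+o(T)\), with an
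error term that does not depend on the path.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), multiply Lemma~\ref{lem:weights}, with \(L=K\), by the round length
\(T/K\). Since \(\ln Q/(\eta K)\le\varepsilon\), \(\eta K\ge1\), and \(xT\le Q\),
\[
\Phi(g,T)\le\Bigl(1+\frac\varepsilon2\Bigr)
\Bigl[(s+\varepsilon)T\|g\|+\frac He\Bigr]
\le(s+2\varepsilon)T\|g\|+H.
\]

For (b), the first \(t\le2^i\) time units of block \(i\) are covered by
\(\lceil ti/2^i\rceil\) rounds of length \(2^i/i\). Lemma~\ref{lem:weights} with
\(Q=i\) bounds their exposure by
\[
\Bigl(1+\frac1{2\sqrt i}\Bigr)
\left[s\|g\|\Bigl(t+\frac{2^i}{i}\Bigr)
+\frac{2^i}{\sqrt i}\bigl(\|g\|\ln i+x\bigr)\right]
=s\|g\|t+o(2^i),
\]
uniformly in \(t\). The blocks that start by time \(T\) have \(2^i\le T+2\), so
their error terms sum to \(o(T)\).
\end{proof}

A dealer loses money when it marks down units that it holds. The next lemma
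bounds this loss.

\begin{lemma}[Cash]
\label{lem:cash}
At every time in a block, and from any initial stock, the dealer's receipts
minus payments since the start of the block are at least \(-H(C+K-1)\).
\end{lemma}

\begin{proof}
The book value \(V:=\sum_{n=1}^{N}p_n\) lies in \([0,CH]\). Trades leave cash plus
\(V\) unchanged. It suffices to show that each of the \(K-1\) revisions lowers
\(V\) by at most \(H\).

Let \(p\) and \(p'\) be consecutive schedules, and let \(1\le n\le C\). The
interval \([p_{n+1},H)\) has old mass \((n+1)s\). Its new mass is at least
\[
\frac{(n+1)s}{1+\eta s}=\frac{n+1}{C+1+\eta}\ge\frac n{C+1}.
\]
The right side is the new mass of \([p'_n,H)\), so \(p'_n\ge p_{n+1}\). Thus \(V\)
falls by at most \(\sum_{n=1}^N(p_n-p_{n+1})\le H\).
\end{proof}

\section{Quantile prices for XOS markets}
\label{sec:xos}

\subsection{Model and flow benchmark}

We use the model of~\cite{Coh26}. Item \(j\in M=\{1,\ldots,m\}\) has capacity
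\(C_j\ge1\), and \(C_{\min}:=\min_jC_j\). Sellers of type \((j,r)\) offer one unit
of item \(j\) at cost \(a_{jr}\ge0\) and arrive at rate \(\lambda_{jr}\). Buyers of
type \(k\) have a monotone valuation \(v_k\) on \(2^M\), with
\(v_k(\varnothing)=0\), and arrive at rate \(\gamma_k\). There are finitely many
types, with independent Poisson arrival streams. All shelves start empty.

In this section each \(v_k\) is XOS. That is, every bundle \(S\) has a
\emph{supporting clause} \(w^{kS}\ge0\) with
\[
v_k(S)=\sum_{j\in S}w^{kS}_j,
\qquad
v_k(S')\ge\sum_{j\in S'}w^{kS}_j\quad\text{for all }S'\subseteq M.
\]
In particular, \(w^{kS}_j\le\bar v_j:=\max_{k'}v_{k'}(\{j\})\).

Each item has its own dealer. A buyer takes a utility-maximizing bundle of
in-stock items at the current asks. A seller trades if there is a free slot and
the bid exceeds its cost, and refuses a bid below its cost. Ties may be broken
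in any way that does not use future arrivals. Let \(\gain(0,T)\) be the value
received by buyers minus the costs of sellers who trade during \([0,T]\), and let
\(G:=\liminf_{T\to\infty}\E[\gain(0,T)]/T\). The benchmark is
\begin{equation}
\begin{aligned}
\LP:=\max\ &\sum_{k,S}y_{kS}v_k(S)-\sum_{j,r}z_{jr}a_{jr}\\
\text{subject to }&\sum_Sy_{kS}\le\gamma_k,\quad
\sum_k\sum_{S\ni j}y_{kS}=\sum_rz_{jr},\quad
y_{kS}\ge0,\quad 0\le z_{jr}\le\lambda_{jr}.
\end{aligned}
\label{eq:lp}
\end{equation}

We quote three facts. First, \(\LP\) is the supremum of the long-run gain over
clairvoyant policies with unlimited storage that buy each unit before
allocating it~\cite[Corollary~3.7]{Coh26}. Second, no online policy with
capacity \(C\) guarantees more than \(C/(C+1)\) of this benchmark, even for one
item in a known market~\cite[Theorem~2.3]{Coh26}. Third, if a bounded process
\(X(t)\) is determined by the history before \(t\), its expected sum over the
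arrivals in \([0,T]\) of a Poisson stream of rate \(\lambda\) is
\(\lambda\,\E\int_0^TX(t)\,dt\)~\cite[Lemma~A.1]{Coh26}.

An agent's \emph{immediate utility} at time \(t\) is the best utility available
from the quotes and stocks just before \(t\). Denote it by \(u_k(t)\) for a buyer
and \(u_{jr}(t)\) for a seller, and put
\[
U(t):=\sum_k\gamma_ku_k(t)+\sum_{j,r}\lambda_{jr}u_{jr}(t)\ge0.
\]
Transfers cancel, so the gain is the agents' total utility plus the dealers'
net receipts. The third fact gives
\begin{equation}
\E[\gain(0,T)]=\E\int_0^TU(t)\,dt+\sum_j\E[\mathrm{cash}_j(T)],
\label{eq:accounting}
\end{equation}
where \(\mathrm{cash}_j(T)\) is dealer \(j\)'s receipts minus payments.

\subsection{The spread decomposition}

For the analysis only, fix an optimal solution \((y,z)\) of~\eqref{eq:lp}. Let
\[
x_j:=\sum_rz_{jr},\qquad
W_j:=\sum_k\sum_{S\ni j}y_{kS}w^{kS}_j,\qquad
A_j:=\sum_rz_{jr}a_{jr},
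\]
so that \(\LP=\sum_j(W_j-A_j)\). For \(\theta\ge0\), define the demand curve,
supply curve, and \emph{profile} of item \(j\) by
\[
\Dem_j(\theta):=\sum_k\sum_{S\ni j}y_{kS}\one\{w^{kS}_j>\theta\},\qquad
\Sup_j(\theta):=\sum_rz_{jr}\one\{a_{jr}\le\theta\},\qquad
g_j:=\min\{\Dem_j,\Sup_j\}.
\]
Both curves take values in \([0,x_j]\), and \(g_j(\theta)=0\) for
\(\theta\ge\bar v_j\). Moreover \(g_j\ge\Dem_j-(x_j-\Sup_j)\), where \(\Dem_j\)
has integral \(W_j\) and \(x_j-\Sup_j\) has integral \(A_j\). Hence
\begin{equation}
\sum_j\|g_j\|\ge\LP.
\label{eq:area}
\end{equation}

\begin{lemma}[Only the spread is lost]
\label{lem:spread}
Suppose dealer \(j\) has ceiling \(H_j\ge\bar v_j\), and let \(\alpha_j\) and
\(\beta_j\) be its ask and bid just before time \(t\). Then
\[
U(t)\ge\sum_j\left(\int_{\alpha_j}^{H_j}\Dem_j+\int_0^{\beta_j}\Sup_j\right)
\ge\sum_j\left(\|g_j\|-\int_{\beta_j}^{\alpha_j}g_j\right).
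\]
\end{lemma}

\begin{proof}
An item that is out of stock has \(\alpha_j=H_j\ge w^{kS}_j\). A type-\(k\) buyer
can therefore purchase \(\{j\in S:w^{kS}_j>\alpha_j\}\) for any \(S\). A full dealer
has \(\beta_j=0\). Thus, in every state,
\begin{equation}
u_k(t)\ge\sum_{j\in S}(w^{kS}_j-\alpha_j)^+,
\qquad
u_{jr}(t)=(\beta_j-a_{jr})^+.
\label{eq:agent}
\end{equation}
Multiply these relations by \(y_{kS}\) and \(z_{jr}\), respectively, and sum.
Utilities are nonnegative, so the constraints of~\eqref{eq:lp} bound the left
side by \(U(t)\). The first inequality follows from
\[
(w^{kS}_j-\alpha_j)^+=\int_{\alpha_j}^{H_j}\one\{w^{kS}_j>\theta\}\,d\theta,
\qquad
(\beta_j-a_{jr})^+=\int_0^{\beta_j}\one\{a_{jr}\le\theta\}\,d\theta.
\]
The second holds because both curves dominate \(g_j\).
\end{proof}

The time integral of \(\int_{\beta_j}^{\alpha_j}g_j\) is the exposure
\(\Phi_j(g_j,T)\) of dealer \(j\). Other dealers influence it only through
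dealer \(j\)'s stock path, and Lemma~\ref{lem:exposure} covers every path.

\subsection{Poisson arrivals}

\begin{theorem}[Optimal long-run ratio without a prior]
\label{thm:longrun}
For Poisson arrivals and XOS buyers, if every dealer follows the parameter-free
rule, then
\[
G\ge\frac{C_{\min}}{C_{\min}+1}\,\LP.
\]
No online policy guarantees a larger ratio as a function of \(C_{\min}\).
\end{theorem}

\begin{proof}
After finitely many blocks, every ceiling is at least \(\max_j\bar v_j\). We use
\(U\ge0\) before that time and Lemma~\ref{lem:spread} afterward. With
Lemma~\ref{lem:exposure}(b), this gives, along every path,
\[
\int_0^TU(t)\,dt
\ge\sum_j\bigl(T\|g_j\|-\Phi_j(g_j,T)\bigr)-O(1)
\ge T\sum_j\frac{C_j}{C_j+1}\|g_j\|-o(T).
\]
By Lemma~\ref{lem:cash}, dealer \(j\) loses at most \(i(C_j+i)\) in block \(i\), and
hence \(O(C_j\log^2T+\log^3T)\) by time \(T\). Substitute these bounds
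in~\eqref{eq:accounting}, divide by \(T\), and apply~\eqref{eq:area}. Optimality is
the second fact quoted from~\cite{Coh26}.
\end{proof}

\begin{theorem}[Finite horizon]
\label{thm:finite}
For Poisson arrivals and XOS buyers, let dealer \(j\) follow the tuned rule with
horizon \(T\), accuracy \(\varepsilon\in(0,1/6]\), ceiling \(H_j\ge\bar v_j\), and
\(Q_j\ge\max\{e,T\sum_r\lambda_{jr}\}\). With
\(K_j=\lceil\varepsilon^{-2}\ln Q_j\rceil\),
\[
\E[\gain(0,T)]\ge
\Bigl(\frac{C_{\min}}{C_{\min}+1}-2\varepsilon\Bigr)T\cdot\LP
-\sum_jH_j(C_j+K_j).
\]
\end{theorem}

\begin{proof}
We have \(x_jT\le Q_j\). Lemmas~\ref{lem:spread} and~\ref{lem:exposure}(a) give
\[
\int_0^TU(t)\,dt\ge
\sum_j\left[\Bigl(\frac{C_j}{C_j+1}-2\varepsilon\Bigr)T\|g_j\|-H_j\right].
\]
Lemma~\ref{lem:cash} gives \(\mathrm{cash}_j(T)\ge-H_j(C_j+K_j-1)\). Since
\(C_{\min}/(C_{\min}+1)\ge2\varepsilon\), the claim follows
from~\eqref{eq:accounting} and~\eqref{eq:area}.
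\end{proof}

\subsection{An arbitrary population in random order}

Now fix any finite set of sellers and XOS buyers. Each arrives once, at an
independent uniform time in \([0,1]\). If only a random order and the population
size are given, the dealers can create such a clock by sharing a sorted sample
of uniform times. Treat each agent as its own type, and let \(\LP\) be the value
of~\eqref{eq:lp} with all rates equal to one. This is at least the gain of the
best reallocation of the sellers' units, ignoring order and storage.

\begin{theorem}[Random order]
\label{thm:random}
Let dealer \(j\) follow the tuned rule with \(T=1\), \(\varepsilon\in(0,1/6]\),
\(H_j\ge\bar v_j\), and a bound \(Q_j\ge e\) on the number of sellers of item \(j\).
For every population of sellers and XOS buyers,
\[
\E[\gain(0,1)]\ge
\Bigl(\frac{C_{\min}}{C_{\min}+1}-3\varepsilon\Bigr)\LP
-\sum_jH_j\Bigl(C_j+K_j+\frac1\varepsilon\Bigr).
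\]
\end{theorem}

\begin{proof}
Let \(\tau_i\) be the arrival time of agent \(i\), and put
\(\omega_i(t):=\one\{\tau_i\ge t\}/(1-t)\). For fixed \(t<1\), these variables are
independent, with mean one and variance \(t/(1-t)\). The history before \(t\) has
the same law given \(\tau_i=t\) as given \(\tau_i\ge t\). Hence agent \(i\) has
expected utility \(\int_0^1\E[\omega_i(t)u_i(t)]\,dt\).
So~\eqref{eq:accounting} holds with \(U(t)\) replaced by
\(\widehat U(t):=\sum_i\omega_i(t)u_i(t)\).

Define \(\widehat\Dem_j\) and \(\widehat\Sup_j\) by multiplying each agent's terms
in \(\Dem_j\) and \(\Sup_j\) by its weight \(\omega_i(t)\).
Summing~\eqref{eq:agent} with these extra weights gives
\begin{align}
\widehat U(t)
&\ge\sum_j\left(\int_{\alpha_j}^{H_j}\widehat\Dem_j
+\int_0^{\beta_j}\widehat\Sup_j\right)\notag\\
&\ge\sum_j\left(\|g_j\|-\int_{\beta_j}^{\alpha_j}g_j
-\int_0^{H_j}\bigl[(g_j-\widehat\Dem_j)^++(g_j-\widehat\Sup_j)^+\bigr]\right).
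\label{eq:random}
\end{align}
The last integral does not involve the prices.

Fix \(j\), \(t\), and \(\theta\), and suppress them in the notation. If \(g=0\), its
integrand is zero. Otherwise write \(\widehat\Dem=\sum_kb_k\omega_k\), where
\(b_k\in[0,1]\) and \(\sum_kb_k=\Dem\ge g\). The variable
\(Y:=(g/\Dem)\widehat\Dem\) is at most \(\widehat\Dem\) and has mean \(g\). Its
variance is at most \((g/\Dem)^2\,\Dem\,t/(1-t)\le gt/(1-t)\). Therefore
\[
\E(g-\widehat\Dem)^+\le\E(g-Y)^+=\tfrac12\E|g-Y|
\le\tfrac12\sqrt{gt/(1-t)}.
\]
The same argument applies to \(\widehat\Sup\). Since
\(\int_0^1\sqrt{t/(1-t)}\,dt=\pi/2\), the last integral in~\eqref{eq:random}
contributes, in expectation and over all times, at most
\[
\int_0^{H_j}\frac\pi2\sqrt{g_j}
\le\int_0^{H_j}\Bigl(\varepsilon g_j+\frac{\pi^2}{16\varepsilon}\Bigr)
\le\varepsilon\|g_j\|+\frac{H_j}\varepsilon.
\]
The other terms and the cash are bounded as in Theorem~\ref{thm:finite}, using
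\(x_j\le Q_j\). Finally, apply~\eqref{eq:area}, noting that
\(C_{\min}/(C_{\min}+1)\ge3\varepsilon\).
\end{proof}

\subsection{Waiting and speculation}

Changing prices give agents a reason to wait, and may attract speculators.
Return to the setting of Theorem~\ref{thm:finite}. Let agents stay until time
\(T\) and trade repeatedly in either direction, paying or receiving the slot
price for each unit. Let additional traders enter at will. Payoffs are
quasilinear, and the gain is the sum of all payoffs before transfers, net of
any waiting costs. We assume that nobody anticipates future arrivals, that
there are finitely many trades, and that the sum of absolute payoffs is
integrable.

\begin{corollary}[Strategic timing]
\label{cor:strategic}
Suppose each Poisson agent's expected payoff, given its information on arrival,
is at least its immediate utility, and each additional trader's expected payoff
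is nonnegative. Then the bound of Theorem~\ref{thm:finite} holds.
\end{corollary}

\begin{proof}
The gain is the total payoff plus the dealers' cash. By hypothesis, the expected
total payoff is at least the expected sum of the immediate utilities of the
Poisson agents. Thus~\eqref{eq:accounting} holds with \(\ge\) in place of
equality. The rest of the proof of Theorem~\ref{thm:finite} applies to every
stock path.
\end{proof}

The hypotheses hold in every Bayes--Nash equilibrium, provided that an arriving
agent can see and accept the current quotes before others react, and that
additional traders can abstain. This is the usual deviation argument for
equilibrium welfare~\cite{ST13}. It does not cover one player who controls many
arrivals.

\section{Tilted quantile prices for complementary items}
\label{sec:complements}

Say that \(v\) has \emph{width at most \(d\)} if every bundle \(S\) can be
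partitioned into packages \(E\) of at most \(d\) items, with weights \(w_E\ge0\)
summing to \(v(S)\), such that every union of these packages is worth at least
its total weight. XOS valuations have width one. Every valuation has width at
most \(m\), by taking \(S\) as a single package.

One missing item can now spoil a whole package, so the dealer should lean toward
a full shelf. Let every item have capacity \(C\), fix \(\rho\in(0,1]\), and put
\(Z:=\sum_{n=0}^C\rho^n\). The \emph{tilted rule} is the parameter-free rule with
three changes. The interval \(I_n\) receives mass \(\rho^n/Z\). The charge is \(0\)
below the spread, \(1\) inside it, and \(1-\rho\) above it. Finally, \(s:=1/Z\).

At stock \(n\), the mean charge is
\[
\frac{\rho^n}Z+(1-\rho)\sum_{i<n}\frac{\rho^i}Z=\frac1Z.
\]
So~\eqref{eq:mean} still holds. Lemmas~\ref{lem:weights}
and~\ref{lem:exposure}(b) remain valid, since their proofs use
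only~\eqref{eq:update}, \eqref{eq:mean}, and the block parameters.

\begin{theorem}[Complements]
\label{thm:complements}
For Poisson arrivals, buyers of width at most \(d\), and common capacity \(C\),
the tilted rule satisfies
\[
G\ge\rho\Bigl(1-\frac{d\rho^C}{Z}\Bigr)\LP.
\]
For \(\rho=(d+1)^{-1/C}\), the factor is at least
\((d+1)^{-2/C}\ge1-2\ln(d+1)/C\).
\end{theorem}

\begin{proof}
Fix an optimal flow, and let \(\bar a_j:=A_j/x_j\) be the average cost of item
\(j\). Items with \(x_j=0\) occur in no bundle of the flow and are omitted below.
For every \(y_{kS}>0\), fix a partition of \(S\) as in the definition of width.
Give each of its packages the margin
\(\mu_E:=(w_E-\sum_{j\in E}\bar a_j)^+\), suppressing the dependence on \((k,S)\).
Flow conservation gives
\[
B:=\sum_{k,S}y_{kS}\sum_E\mu_E
\ge\sum_{k,S}y_{kS}v_k(S)-\sum_jx_j\bar a_j=\LP.
\]
With \(E(j)\) denoting the package that contains \(j\), define the new profile
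\[
g_j(\theta):=\sum_k\sum_{S\ni j}y_{kS}
\one\{\bar a_j\le\theta<\bar a_j+\mu_{E(j)}\}.
\]
Then \(g_j(\theta)\le x_j\one\{\theta\ge\bar a_j\}\) and
\(\sum_j\|g_j\|\le dB\).

Consider a block with \(H\ge\max_kv_k(M)\). A buyer can purchase all packages of
\(S\) that are in stock and cost less than their weight. Each package then
contributes at least
\begin{equation}
\mu_E-\sum_{j\in E}\min\{\mu_E,(\alpha_j-\bar a_j)^+\}
\label{eq:package}
\end{equation}
to its utility. Indeed, if some minimum equals \(\mu_E\),
then~\eqref{eq:package} is nonpositive. This covers \(\mu_E=0\). It also covers a
package with \(\mu_E>0\) and an item \(j\) out of stock, because then
\(\alpha_j=H\ge w_E\ge\bar a_j+\mu_E\). In the remaining case the package is in
stock, and \(w_E-\sum_{j\in E}\alpha_j\) is at least~\eqref{eq:package}.

Summing with weights \(y_{kS}\), and applying Jensen's inequality to the sellers,
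we get
\[
\sum_k\gamma_ku_k\ge B-\sum_j\int_0^{\alpha_j}g_j,
\qquad
\sum_r\lambda_{jr}u_{jr}\ge x_j(\beta_j-\bar a_j)^+\ge\int_0^{\beta_j}g_j.
\]
Buyer utility is nonnegative, so we may count only a \(\rho\) fraction of it.
Dealer \(j\)'s charge satisfies
\(\rho\one\{\theta<\alpha_j\}-\one\{\theta<\beta_j\}=c_j(\theta,t)-(1-\rho)\) for
almost every \(t\). Hence
\[
U(t)\ge\rho B-\sum_j\int_0^Hg_j(\theta)\bigl(c_j(\theta,t)-(1-\rho)\bigr)\,d\theta.
\]
Now apply Lemma~\ref{lem:exposure}(b) and the identity
\(1/Z-(1-\rho)=\rho^{C+1}/Z\). The finitely many earlier blocks contribute
\(O(1)\), so
\[
\frac1T\int_0^TU(t)\,dt
\ge\rho B-\frac{\rho^{C+1}}Z\sum_j\|g_j\|-o(1)
\ge\rho\Bigl(1-\frac{d\rho^C}Z\Bigr)B-o(1).
\]
Within a round, cash plus book value is constant, so a dealer loses at most
\(CH\) per round. Its loss by time \(T\) is \(O(C\log^3T)=o(T)\). The first claim
follows from~\eqref{eq:accounting} and \(B\ge\LP\) if its factor is nonnegative,
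and from \(U\ge0\) otherwise.

If \(\rho^C=1/(d+1)\), then \(d\rho^C=1-\rho^C\le(1-\rho)Z\), so the factor is at
least \(\rho^2\).
\end{proof}

\begin{remark}[Logarithmic capacity is needed]
For arbitrary valuations, any policy with a constant ratio needs
\(C=\Omega(\log m)\). Give each item free sellers of rate one, and let buyers of
rate one value only the full bundle, at one. Then \(\LP=1\). In a window of length
\(t=\frac12\ln m\), at most \(C+\min_jX_j\) full bundles are sold, where the \(X_j\)
are independent Poisson variables of mean \(t\). Since
\(\min_jX_j\le X_1\one\{X_2,\ldots,X_m>0\}\), the gain rate is at most
\(2C/\ln m+(1-m^{-1/2})^{m-1}\).
\end{remark}

\section{Adjustment rules: comparison and open directions}
\label{sec:comparison}

\paragraph*{Fewer revisions.}
The logarithmic number of schedules in Theorem~\ref{thm:finite} cannot be
reduced, even for one item.

\begin{proposition}[Revisions are necessary]
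\label{prop:revisions}
Consider a possibly randomized dealer with capacity \(C\) that posts at most \(K\)
schedules during \([0,T]\). It may observe every agent's arrival time, side, and
decision, but not its cost or value. For every integer \(J\ge1\), there is a
one-item market with unit arrival rates, cost and value in \([0,1]\), and
\(\LP=1/(2J)\), in which
\[
\E[\gain(0,T)]\le\Bigl(\frac{(C+1)^K}{J}\,T+CK\Bigr)\LP.
\]
\end{proposition}

\begin{proof}
In market \(i\in\{0,\ldots,J-1\}\), sellers have cost \(i/J\) and buyers have value
\(i/J+1/(2J)\). The closed intervals between cost and value are disjoint. Use the
same arrivals and dealer randomness in all markets. Call a market \emph{found}
if the dealer, when run in it, ever posts a slot price in its interval.

Among markets with a common history, the next schedule finds at most \(C\). It
divides the others into at most \(C+1\) groups according to their position among
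the prices. Within a group all decisions agree, so the next revision does too.
If \(F(K)\) bounds the number found with \(K\) schedules, we may take \(F(0)=0\) and
\(F(K)=C+(C+1)F(K-1)\). Thus \(F(K)<(C+1)^K\).

The gain is at most \(\LP\) times the number of sales. In a found market, that
number is at most the number of buyers. In any other market, each slot price is
below the cost or above the value. The slot then cannot be filled or cannot be
emptied, so it makes at most one sale per schedule. Average over the \(J\) markets
and take expectations.
\end{proof}

Fix \(C\) and take \(J=\lceil\sqrt T\rceil\), so that \(T\cdot\LP=\Theta(\sqrt T)\). If
\(K\le\ln T/(4\ln(C+1))\), the expected gain is \(O(T^{1/4})\). Any guarantee of a
constant fraction of \(T\cdot\LP\) less \(o(\sqrt T)\) therefore needs
\(\Omega(\log T)\) schedules. This matches Theorem~\ref{thm:finite} with \(H=1\),
\(Q=T\), and fixed \(\varepsilon\).

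\paragraph*{Continuous revisions.}
If prices may move continuously, online gradient descent~\cite{Zin03} removes
the \(\varepsilon\) from Theorem~\ref{thm:finite}, in exchange for a square-root
additive term. Start every slot price at \(H/2\). While the stock is \(n\), lower
\(p_n\) if \(n\ge1\) and raise \(p_{n+1}\) if \(n<C\), both at speed
\(\kappa:=H\sqrt{CQ/8}/T\), stopping at \(0\) and \(H\). The slot prices need not
remain ordered.

\begin{proposition}[Continuous adjustment]
For Poisson arrivals and XOS buyers, with \(H_j\) and \(Q_j\) as in
Theorem~\ref{thm:finite}, this rule satisfies
\[
\E[\gain(0,T)]\ge\frac{C_{\min}}{C_{\min}+1}\,T\cdot\LP
-\sum_jH_j\Bigl(C_j+\sqrt{C_jQ_j/2}\Bigr).
\]
\end{proposition}

\begin{proof}
Summing~\eqref{eq:agent} bounds \(U\) below by one nonnegative term per item. Fix
an item and drop its subscript. If \(W\le A\), bound its term by zero. Otherwise,
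at stock \(n\), its term is at least
\[
\psi_n(p):=\one\{n\ge1\}(W-xp_n)+\one\{n<C\}(xp_{n+1}-A).
\]
Define \(q\in[0,H]^C\) by \(xq_n=W-n(W-A)/(C+1)\). Then
\(\psi_n(q)=\frac C{C+1}(W-A)\) for every \(n\in\{0,\ldots,C\}\). For almost every
\(t\),
\[
\psi_{N(t)}(p)-\psi_{N(t)}(q)\ge\frac x{2\kappa}\,\frac d{dt}\|p-q\|_2^2.
\]
A moving coordinate contributes equally to both sides. A coordinate stopped at
\(0\) or \(H\) contributes a nonnegative amount to the left and zero to the right.
Integrating shows that the loss relative to \(q\) is at most \(xCH^2/(8\kappa)\).
Cash plus book value falls at speed at most \(\kappa\), so the cash is at least
\(-CH-\kappa T\). Since \(xT\le Q\), we have
\(xCH^2/(8\kappa)+\kappa T\le H\sqrt{CQ/2}\). Sum over items
in~\eqref{eq:accounting}.
\end{proof}

\paragraph*{Open directions.}
First, our optimality is in the worst case. In a particular market, the best
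online policy can earn much more than \(C/(C+1)\) of the benchmark. We do not know
how closely local prices can approach that policy when buyers substitute
between items.

Second, we have no lower bound on the additive loss at the exact ratio
\(C/(C+1)\). It may be possible to replace the square root by a polylogarithmic
term.

Finally, Corollary~\ref{cor:strategic} treats each arrival as a separate player.
A large buyer who returns often could withhold demand to lower future prices.
Whether a local rule can resist such a buyer remains open.

\begin{thebibliography}{99}

\bibitem{AHK12}
S.~Arora, E.~Hazan, and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, 8:121--164, 2012.

\bibitem{ABLV25}
Y.~Azar, N.~Buchbinder, R.~Levin, and O.~Vardi.
Competitive bundle trading. arXiv:2507.23047, 2025.

\bibitem{CCCFL21}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi.
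A regret analysis of bilateral trade. In \emph{EC}, 2021.

\bibitem{CDHW25}
S.~Chawla, T.~Dang, Z.~Huang, and Y.~Wang.
Multi-unit combinatorial prophet inequalities. arXiv:2505.16054, 2025.

\bibitem{Coh26}
I.~R. Cohen.
Balanced posted prices in stationary two-sided markets. arXiv:2610.31153, 2026.

\bibitem{CF08}
R.~Cole and L.~Fleischer.
Fast-converging tatonnement algorithms for one-time and ongoing market problems.
In \emph{STOC}, 2008.

\bibitem{DKLRS24}
P.~D\"utting, T.~Kesselheim, B.~Lucier, R.~Reiffenh\"auser, and S.~Singla.
Online combinatorial allocations and auctions with few samples.
In \emph{FOCS}, 2024.

\bibitem{FGL15}
M.~Feldman, N.~Gravin, and B.~Lucier.
Combinatorial auctions via posted prices. In \emph{SODA}, 2015.

\bibitem{Hay45}
F.~A. Hayek.
The use of knowledge in society.
\emph{American Economic Review}, 35(4):519--530, 1945.

\bibitem{Hor63}
M.~Horstein.
Sequential transmission using noiseless feedback.
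\emph{IEEE Transactions on Information Theory}, 9(3):136--143, 1963.

\bibitem{Hua26}
Z.~Huang.
How many prices suffice? Pricing in multi-unit combinatorial prophet
inequalities. arXiv:2611.35365, 2026.

\bibitem{KQ24}
Y.~Kanoria and P.~Qian.
Blind dynamic resource allocation in closed networks via mirror backpressure.
\emph{Management Science}, 2024.

\bibitem{KSSW22}
K.~Kessel, A.~Saberi, A.~Shameli, and D.~Wajc.
The stationary prophet inequality problem. In \emph{EC}, 2022.

\bibitem{KL18}
E.~Koutsoupias and P.~Lazos.
Online trading as a secretary problem. In \emph{SAGT}, 2018.

\bibitem{MRS26}
D.~Maran, M.~Restelli, and F.~E. Stradi.
No-regret revenue maximization in sequential market making under inventory
constraints. arXiv:2610.24562, 2026.

\bibitem{PPS22}
R.~Paes Leme, C.~Podimata, and J.~Schneider.
Corruption-robust contextual search through density updates.
In \emph{COLT}, 2022.

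\bibitem{PW24}
N.~Patel and D.~Wajc.
Combinatorial stationary prophet inequalities. In \emph{SODA}, 2024.

\bibitem{ST13}
V.~Syrgkanis and \'E.~Tardos.
Composable and efficient mechanisms. In \emph{STOC}, 2013.

\bibitem{YVY25}
Z.~Yang, S.~M. Varma, and L.~Ying.
Near-optimal regret-queue length tradeoff in online learning for two-sided
markets. arXiv:2510.14097, 2025.

\bibitem{YY24}
Z.~Yang and L.~Ying.
Learning-based pricing and matching for two-sided queues.
arXiv:2403.11093, 2024.

\bibitem{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
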